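\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\inte}{int}

\title{\Large An Extremal Property of the Second-Order Cone in Chubanov's Algorithm, and an Extension to Cones of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitahara and Tsuchiya showed that one cut of Chubanov's type shrinks a truncated second-order cone of dimension $d$ by the factor $0.956\ldots^d$. We prove that every other convex cone does strictly worse, and that the orthant is the unique worst cone. We also show that $O(p^2\log\varepsilon^{-1})$ deeper cuts suffice, in any dimension, for every cone whose boundary has algebraic degree $p$.
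\end{abstract}

\section{Introduction}

The ellipsoid method \cite{Kha} and Chubanov's algorithm \cite{Ch} both solve linear programs by enclosing the solutions in bodies of decreasing volume. Kitahara and Tsuchiya \cite{KT} carried the latter over to second-order cone programming, with obliquely truncated cones as the bodies. In dimension $d$, one of their cuts multiplies the volume by less than $0.96^d$. Because of the exponent $d$, the number of cuts does not depend on the dimension.

Any convex cone can be truncated and cut in the same way. In this paper we ask how much is gained by one cut in a general cone, and which cones gain the most and the least.

Let $\K\subset\RR^d$, $d\ge3$, be a pointed closed convex cone with nonempty interior, and let $\K^*$ be its dual. We write $x\succeq z$ for $x-z\in\K$. The problem is
\[
{\rm(P)}\qquad {\rm find}_x\ \ Ax=0,\ \ x\in\inte\K .
\]
For $w\in\inte\K^*$, the \emph{truncated cone} and its \emph{base} are
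\[
\C(w)=\{x\in\K\mid w^Tx\le1\},\qquad \Omega(w)=\{x\in\K\mid w^Tx=1\}.
\]
Let $v(w)$ be the volume of $\C(w)$, let $c(w)$ be the centroid of $\Omega(w)$, and let $\F(w)=\C(w)\cap{\rm Ker}\,A$. A \emph{center} is any point $e$ in the relative interior of $\Omega(w)$.

For $0<\theta<1$, a \emph{$\theta$-cut} is a nonzero $y\in\K^*$ such that
\[
\F(w)\subseteq S(y):=\{x\in\C(w)\mid y^Tx\le\theta\,y^Te\}.
\]
The Basic Lemma of \cite{KT} produces such cuts with $\theta=1/\sqrt2$. After a cut, $S(y)$ is enclosed in a new truncated cone. The best volume ratio that can be guaranteed, with the center also at our disposal, is
\[
\kappa(w,\theta)=\inf_{e}\ \sup_{y\in\K^*\setminus\{0\}}\ \min\left\{\frac{v(u)}{v(w)}\ \Big|\ S(y)\subseteq\C(u)\right\}.
\]

Our first result (Theorem \ref{extremal}) is that, for all $\K$, $w$ and $\theta$,
\begin{equation}\label{main}
\bigl(\theta(2-\theta)\bigr)^{d/2}\ \le\ \kappa(w,\theta)\ \le\ \theta\left(\frac{d-\theta}{d-1}\right)^{d-1}.
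\end{equation}
Up to linear isomorphism, the left bound is attained only by the second-order cone and the right bound only by the orthant. For $\theta=1/\sqrt2$ the left side is $(0.9561\ldots)^d$, which is exactly the worst case of the construction in \cite{KT}. So their constant cannot be improved by any choice of the truncation, the center or the cone. The right side is then below $0.948$, so a cut makes progress in every cone. Between the two extremes, we attach to each cone a number $r(\K)\le d$ that plays the role of the rank of a symmetric cone, and $O(r(\K)\log\varepsilon^{-1})$ cuts suffice.

The number $r(\K)$ can grow with $d$ even for the cone of the $4$-norm. Our second result (Theorem \ref{count}) removes this dependence. If a nonzero form of degree $p$ vanishes on the boundary of $\K$, then $O(p^2\log\varepsilon^{-1})$ cuts with $\theta=1/(4p^2)$ suffice. No automorphism of $\K$ is used, and the form need not be hyperbolic. The depth required of these cuts is optimal up to a factor $O(\log^2p)$, in the sense of Proposition \ref{depth}.

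We now compare with earlier work. Pe\~na and Soheili \cite{PS}, Louren\c{c}o et al.\ \cite{LKMT}, and Kanoh and Yoshise \cite{KY} treat symmetric cones. There the number of rescalings is governed by the rank, and the analysis rests on the Jordan determinant. The rescaling methods of \cite{BFV,DVZ,Mu} apply to cones given by oracles, with a number of rescalings proportional to the number of variables. For hyperbolicity cones, G\"uler's barrier \cite{Gu97} gives interior-point bounds in terms of the degree. For general cones of degree four, no self-concordant barrier has a parameter independent of the dimension (Section 6.2). To our knowledge, neither (\ref{main}) nor a bound on the number of cuts in terms of the degree alone has appeared. Our results concern the number of cuts, and we do not claim a better arithmetic complexity than the works above.

Several tools are borrowed. The function $v$ is a multiple of the classical characteristic function of a cone; see \cite{Gu96,Kl} for its calculus and \cite{MN} for the smallest truncated cone through a point. The symmetrization in Lemma \ref{basic} follows the method developed for centroid bodies in \cite{CG,LYZ,PP}, which becomes applicable through Proposition \ref{density}. Moment inequalities like the one in Proposition \ref{rank} are used for the universal barrier in \cite{LY}. The use of Markov's inequality along the chords through a maximum point goes back at least to Wilhelmsen \cite{Wi}.

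Section 2 studies smallest truncated cones, and Section 3 proves (\ref{main}). Sections 4 and 5 contain the basic procedure and the main algorithm. Remarks and a conclusion follow in Sections 6 and 7.

\section{Preliminary Observations}

Let $\EE_w$ denote the average over $x\in\Omega(w)$. Integration along rays gives
\begin{equation}\label{polar}
v(u)=v(w)\,\EE_w(u^Tx)^{-d}.
\end{equation}
For $u$ on the boundary of $\K^*$, the set $\C(u)$ has interior and contains a ray, so both sides are infinite. By Fatou's lemma, $v$ is lower semicontinuous on $\K^*$. Differentiating (\ref{polar}) at $u=w$, we get
\begin{equation}\label{deriv}
\nabla v(w)=-d\,v(w)\,c(w),\qquad \nabla^2v(w)=d(d+1)\,v(w)\,\EE_w\,xx^T .
\end{equation}
Differentiating at a general $u$ and comparing with (\ref{deriv}), we see that
\begin{equation}\label{mean}
c(u)\ \hbox{is a positive multiple of}\ \EE_w\bigl[(u^Tx)^{-d-1}x\bigr].
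\end{equation}

For $x\in\K$ let
\[
V(x)=\inf\{v(u)\mid u\in\inte\K^*,\ x\in\C(u)\}.
\]
Since $v$ is homogeneous of degree $-d$, we have $V(x)^{1/d}=\inf_u\,(u^Tx)\,v(u)^{1/d}$. Hence $V^{1/d}$ is concave and upper semicontinuous. If $x$ is on the boundary of $\K$, take a nonzero $y\in\K^*$ with $y^Tx=0$. Then $v(u+ty)\to0$ as $t\to\infty$, so $V(x)=0$. It follows that $V$ is continuous on $\K$.

For the second-order cone and the orthant, with the standard truncations $w=(1;0)$ and $w=(1;\ldots;1)$, we have respectively
\begin{equation}\label{examples}
\frac{V(x)}{v(w)}=(x_0^2-\|x_1\|^2)^{d/2},\qquad \frac{V(x)}{v(w)}=d^d\prod_{i=1}^d x_i .
\end{equation}
The first formula is Corollary 2.4 of \cite{KT}. The second follows from $v(u)=1/(d!\prod_i u_i)$ and the inequality of arithmetic and geometric means.

The next proposition says that enclosing a convex set costs no more than enclosing its worst point.

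\begin{proposition}\label{enclose}
We have $V(c(w))=v(w)$ for every $w\in\inte\K^*$. Let $S\subset\K$ be compact and convex, and suppose that it meets $\inte\K$. Then some truncated cone $\C(u)\supseteq S$ has minimum volume, and it satisfies
\[
c(u)\in S,\qquad v(u)=\max_{x\in S}V(x).
\]
\end{proposition}

\begin{proof}
If $c(w)\in\C(u)$, then (\ref{polar}) and Jensen's inequality give $v(u)\ge v(w)(u^Tc(w))^{-d}\ge v(w)$. This proves the first claim.

Let $S^\circ=\{u\mid u^Tx\le1\hbox{ for all }x\in S\}$. The set $S^\circ\cap\K^*$ is compact and meets $\inte\K^*$. So $v$ attains its minimum on this set at some $u\in\inte\K^*$. For any $u'\in S^\circ$, a short move from $u$ toward $u'$ stays in the set. By (\ref{deriv}), $c(u)^Tu'\le c(u)^Tu=1$. The bipolar theorem yields $c(u)\in{\rm conv}(S\cup\{0\})$. Since $u^Tc(u)=1$ and $u\in S^\circ$, we get $c(u)\in S$. Finally, $V\le v(u)$ on $S$, with equality at $c(u)$.
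\end{proof}

Now put $n=d-1$, and choose coordinates in which $\Omega(w)=\{1\}\times\Omega$ for a convex body $\Omega\subset\RR^n$. Ratios of volumes are not affected. We write $|\cdot|$ for volume in $\RR^n$, so that $v(w)=|\Omega|/d$, and we put $V_\Omega(z)=V((1;z))$. This quantity was defined as a minimum. We will need it as a maximum.

\begin{proposition}\label{density}
Let $z\in\inte\Omega$. Every probability density $\psi$ on $\Omega$ with mean $z$ satisfies
\[
\left(\int_\Omega\psi^{d/(d+1)}\right)^{d+1}\le d\,V_\Omega(z).
\]
Exactly one such density, up to null sets, gives equality. For this extremal density, $\psi^{-1/(d+1)}$ is an affine function.
\end{proposition}

\begin{proof}
Apply Proposition \ref{enclose} to $S=\{(1;z)\}$, and let $\ell(\cdot)=u^T(1;\cdot)$. Then $\ell>0$ on $\Omega$, $\ell(z)=1$, and $\int_\Omega\ell^{-d}=d\,V_\Omega(z)$ by (\ref{polar}). Since $\int\psi\ell=1$, H\"older's inequality gives
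\[
\int\psi^{d/(d+1)}=\int(\psi\ell)^{d/(d+1)}(\ell^{-d})^{1/(d+1)}\le\bigl(d\,V_\Omega(z)\bigr)^{1/(d+1)}.
\]
Equality holds exactly when $\psi$ is proportional to $\ell^{-d-1}$. This density does have mean $z$, by (\ref{mean}) and $c(u)=(1;z)$.
\end{proof}

\section{Basic Inequality and its Consequences}

For $0<\delta<1$, consider the points of the base that are expensive to enclose:
\[
B_\delta(\Omega)=\bigl\{z\in\Omega\ \big|\ V_\Omega(z)\ge(1-\delta^2)^{d/2}\,|\Omega|/d\bigr\}.
\]
This is a compact convex subset of $\inte\Omega$, and it contains a neighborhood of the centroid. By (\ref{examples}), if $\Omega$ is an ellipsoid, then $B_\delta(\Omega)$ is a concentric copy scaled by $\delta$.

\begin{lemma}[Basic Inequality]\label{basic}
For every convex body $\Omega\subset\RR^n$ and $0<\delta<1$,
\[
|B_\delta(\Omega)|\ge\delta^n|\Omega|.
\]
Equality holds if and only if $\Omega$ is an ellipsoid.
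\end{lemma}

We use two classical facts \cite[Chapter 10]{Sch}. First, suitable successive Steiner symmetrizations of a convex body converge to a ball of the same volume. Second, if the midpoints of every family of parallel chords lie in a hyperplane, then the body is an ellipsoid (Brunn's theorem).

\begin{proof}
Put $\lambda=(1-\delta^2)^{d/2}|\Omega|/d$. Fix a direction, and write points as $(\xi,h)\in\RR^{n-1}\times\RR$ with $h$ along that direction. The body and its Steiner symmetral have the form
\[
\Omega=\{(\xi,h)\mid |h-a(\xi)|\le b(\xi)\},\qquad \Omega'=\{(\xi,h)\mid |h|\le b(\xi)\},
\]
and they have the same volume.

\medskip\noindent{\bf (One symmetrization)}
The set $B_\delta(\Omega')$ is symmetric under $h\mapsto-h$. Let $[-\zeta,\zeta]$ be its chord over a point $\xi_0$, and let $\psi$ be the extremal density on $\Omega'$ with mean $(\xi_0,\zeta)$. The functions
\[
\psi_\pm(\xi,h)=\psi\bigl(\xi,\pm(h-a(\xi))\bigr)
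\]
are probability densities on $\Omega$. Their means are $(\xi_0,\bar a\pm\zeta)$, where $\bar a=\int a\psi$. They give the same value as $\psi$ to the integral in Proposition \ref{density}. Therefore
\begin{equation}\label{steiner}
V_\Omega(\xi_0,\bar a\pm\zeta)\ \ge\ \frac1d\left(\int\psi_\pm^{d/(d+1)}\right)^{d+1}=\ V_{\Omega'}(\xi_0,\zeta)\ \ge\ \lambda .
\end{equation}
By convexity, the chord of $B_\delta(\Omega)$ over $\xi_0$ contains $[\bar a-\zeta,\bar a+\zeta]$. Integration over $\xi_0$ gives $|B_\delta(\Omega)|\ge|B_\delta(\Omega')|$.

\medskip\noindent{\bf (Passage to the limit)}
After scaling, let successive symmetrals $\Omega_j$ converge to the unit ball $U$. For $\rho<1$ we eventually have $\Omega_j\supseteq\rho U$. Enlarging a cone cannot decrease $V$. So, by (\ref{examples}),
\[
V_{\Omega_j}(z)\ge\rho^n\bigl(1-\|z\|^2/\rho^2\bigr)^{d/2}|U|/d\qquad(z\in\rho U).
\]
Given $\delta'<\delta$, we take $\rho$ close to $1$ and find $B_\delta(\Omega_j)\supseteq\delta'U$ for large $j$. Since $|B_\delta(\Omega)|\ge|B_\delta(\Omega_j)|$, the inequality follows.

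\medskip\noindent{\bf (Analysis of equality)}
Suppose $|B_\delta(\Omega)|=\delta^n|\Omega|$. The inequality also holds for $\Omega'$, so $|B_\delta(\Omega)|=|B_\delta(\Omega')|$. Hence there is a $\xi_0$ with $\zeta>0$ over which the two chords have equal length. Then $(\xi_0,\bar a+\zeta)$ is a boundary point of $B_\delta(\Omega)$, where $V_\Omega=\lambda$ by continuity. By (\ref{steiner}), $\psi_+$ is extremal.

Write $\psi^{-1/(d+1)}=\ell_0(\xi)+\beta h$ with $\ell_0$ affine. We have $\beta\ne0$, since otherwise $\psi$ would be even in $h$ and $\zeta$ would vanish. By Proposition \ref{density},
\[
\psi_+^{-1/(d+1)}=\ell_0(\xi)+\beta h-\beta a(\xi)
\]
is affine too. So the midpoint function $a$ is affine. The direction was arbitrary, and Brunn's theorem shows that $\Omega$ is an ellipsoid.
\end{proof}

The lemma will limit what a cut can achieve. To bound the ratio from above, we define
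\[
r(\K)=\sup_{w\in\inte\K^*}\ \sup_{y\in\K^*\setminus\{0\}}r(w,y),\qquad
r(w,y)=(d+1)\frac{\EE_w(y^Tx)^2}{(\EE_w\,y^Tx)^2}-d,
\]
and, for real $r>1$,
\[
g_r(\theta)=\theta\left(\frac{r-\theta}{r-1}\right)^{r-1}.
\]
Note that $r(\K)>1$, that $g_r$ is strictly increasing on $(0,1)$, and that $g_r(\theta)\le\theta\exp(1-\theta)<1$.

Berwald's inequality \cite{Be} states that a nonnegative concave function $f\not\equiv0$ on an $n$-dimensional convex body satisfies
\[
\EE f^2\le\frac{2(n+1)}{n+2}(\EE f)^2 .
\]
Equality requires the region under the graph to be the convex hull of the body and one point. In that case $f$ vanishes at all extreme points of the body but one. Therefore
\begin{equation}\label{berwald}
r(w,y)\le d,
\end{equation}
with equality only if $y$ vanishes on all extreme rays of $\K$ but one.

For the second-order cone, every base is an ellipsoid. A coordinate has variance $1/(d+1)$ on the unit ball of $\RR^n$, so $r(\K)=2$. For a simple symmetric cone of rank $k$, the function $v$ is a multiple of $\det^{-d/k}$, and (\ref{deriv}) gives $r(\K)=k$.

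\begin{proposition}\label{rank}
Let $r\ge r(\K)$, $e=c(w)$, $y\in\K^*$ and $y^Te=1$. Put
\begin{equation}\label{update}
w^+=\frac{w+ty}{1+t\theta},\qquad t=\frac{1-\theta}{\theta(r-1)}.
\end{equation}
Then $S(y)\subseteq\C(w^+)$ and $v(w^+)\le g_r(\theta)^{d/r}\,v(w)$. The inequality is strict if $r(w,y)<r$.
\end{proposition}

\begin{proof}
The inclusion is immediate. For $s\ge0$ let $\mu(s)=y^Tc(w+sy)>0$. By (\ref{deriv}),
\[
\bigl(\log v(w+sy)\bigr)'=-d\,\mu(s),\qquad \mu'(s)=d\,\mu(s)^2-(d+1)\,\EE_{w+sy}(y^Tx)^2 .
\]
Thus $(1/\mu)'=r(w+sy,y)\le r$. Since $\mu(0)=1$, we get $\mu(s)\ge1/(1+rs)$, strictly for $s>0$ if $r(w,y)<r$. Integration gives
\[
\frac{v(w^+)}{v(w)}\le\frac{(1+t\theta)^d}{(1+rt)^{d/r}}.
\]
It remains to substitute $1+t\theta=(r-\theta)/(r-1)$ and $1+rt=(1+t\theta)/\theta$.
\end{proof}

\begin{theorem}\label{extremal}
For every $w\in\inte\K^*$ and $0<\theta<1$,
\[
g_2(\theta)^{d/2}\le\kappa(w,\theta)\le g_d(\theta).
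\]
For any one pair $(w,\theta)$, equality holds on the left if and only if $\K$ is linearly isomorphic to the second-order cone. It holds on the right if and only if $\K$ is linearly isomorphic to $\RR^d_+$.
\end{theorem}

\begin{proof}
By Proposition \ref{enclose}, the minimum in the definition of $\kappa$ equals $\max_{S(y)}V/v(w)$.

\medskip\noindent{\bf (The lower bound)}
Let $\delta=1-\theta$, so that $1-\delta^2=g_2(\theta)$, and let $\lambda=g_2(\theta)^{d/2}v(w)$. For a center $e=(1;\bar e)$, the body $\Omega_e=\theta\bar e+\delta\Omega$ has volume $\delta^n|\Omega|$. If $z\in\Omega\setminus\inte\Omega_e$, then $(1;z)-\theta e\notin\inte\K$. By separation, $(1;z)\in S(y)$ for some nonzero $y\in\K^*$.

By Lemma \ref{basic}, the compact set $B_\delta(\Omega)=\{V_\Omega\ge\lambda\}$ does not fit in $\inte\Omega_e$. So some $S(y)$ contains a point with $V\ge\lambda$. This holds for every $e$, and $\kappa\ge g_2(\theta)^{d/2}$ follows.

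If $\Omega$ is not an ellipsoid, then $|B_\delta(\Omega)|>\delta^n|\Omega|$. We have $V_\Omega>\lambda$ in the interior of $B_\delta(\Omega)$, because $V_\Omega^{1/d}$ is concave and $V_\Omega>\lambda$ at the centroid. So $|\{V_\Omega\ge\lambda'\}|>\delta^n|\Omega|$ for some $\lambda'>\lambda$. The same argument gives $\kappa\ge\lambda'/v(w)$, and the bound is strict. If $\Omega$ is an ellipsoid, then $\K$ is isomorphic to the second-order cone, and Proposition \ref{rank} with $r=2$ gives equality.

\medskip\noindent{\bf (The upper bound)}
The bound follows from (\ref{berwald}) and Proposition \ref{rank} with $r=d$.

For $\K=\RR^d_+$ we may assume $w=(1;\ldots;1)$. Every center has a coordinate $e_i\ge1/d$. Let $y$ be the $i$-th unit vector. The point with $x_i=\theta/d$ and all other coordinates equal to $(d-\theta)/(d(d-1))$ lies in $S(y)$. By (\ref{examples}) it has $V(x)=g_d(\theta)v(w)$. So equality holds.

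Now suppose that $\K$ is not isomorphic to $\RR^d_+$, so that it has more than $d$ extreme rays. We improve the bound by moving the center. Let $Y=\{y\in\K^*\mid y^Tc(w)=1\}$, a compact set, and put
\[
R(y,\beta)=\max\{V(x)/v(w)\mid x\in\C(w),\ y^Tx\le\beta\}.
\]
Let $Y_0$ consist of those $y\in Y$ that vanish on all extreme rays but one. By Proposition \ref{rank} and (\ref{berwald}), $R(y,\beta)\le g_d(\beta)$ for $y\in Y$ and $0<\beta<1$, with strict inequality if $y\notin Y_0$.

An element of $Y_0$ is determined by its exceptional ray, since the other extreme rays span a hyperplane. Evaluation on the exceptional rays shows that $Y_0$ is linearly independent, so it has at most $d$ elements. Hence all of $Y_0$ vanishes on some extreme ray, while $w$ does not. Thus $Y_0\cup\{w\}$ is linearly independent, and there is an $f\in\RR^d$ with $w^Tf=0$ and $y^Tf=-1$ on $Y_0$.

Take the center $e=c(w)+\eta f$ with small $\eta>0$. The ratio for $y\in Y$ is then $R(y,\theta(1+\eta y^Tf))$. If $y^Tf<-1/2$, it is at most $g_d(\theta(1-\eta/2))<g_d(\theta)$. The remaining $y$ form a compact set disjoint from $Y_0$. On this set, the upper semicontinuous function $R(\cdot,\theta)$ is bounded by a constant smaller than $g_d(\theta)$. By homogeneity of $V$,
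\[
R\bigl(y,\theta(1+\eta y^Tf)\bigr)\le(1+\eta|y^Tf|)^d\,R(y,\theta).
\]
So a small enough $\eta$ gives $\kappa<g_d(\theta)$.
\end{proof}

The lower bound does not come from discarding information about $\F(w)$. If ${\rm Ker}\,A$ is the line through the point $(1;z)$ found in the proof, then a $\theta$-cut exists, and $\F(w)$ itself fits in no truncated cone of volume below $g_2(\theta)^{d/2}v(w)$.

\section{Basic Procedure and its Analysis}

Cuts can be found by the von Neumann type procedure of \cite{Ch,KT}, with a separation oracle for $\K$. We include the short argument.

Suppose the center satisfies $\sigma e\succeq x$ for all $x\in\C(w)$. For $e=c(w)$ this holds with $\sigma=d$, since the centroid divides every chord of the base in a ratio of at most $n:1$. The symmetric body $J=\{z\mid e\succeq z\succeq-e\}$ satisfies $e+J\subset\K$ and $\C(w)\subset\sigma J$. By John's theorem, there are coordinates in which the unit ball around $e$ lies in $\K$ and $\|x\|\le\sigma\sqrt d$ on $\C(w)$. We work in these coordinates. Let $P_A$ be the orthogonal projection onto ${\rm Ker}\,A$.

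\medskip\noindent{\bf The Basic Procedure}

\noindent{\bf Input} $A$, $w$, $e$, $\sigma$ and $\theta$.

\noindent{\bf Output} A solution to (P), or a $\theta$-cut $y$ with $y^Te=1$.

\begin{enumerate}
\item Set $y:=w$.
\item Let $z=P_Ay$. If $z\in\inte\K$, return $z$. If $\sigma\sqrt d\,\|z\|\le\theta$, return $y$.
\item Find $y'\in\K^*$ with $e^Ty'=1$ and $z^Ty'\le0$. Replace $y$ by a point of the segment $[y,y']$ whose projection is shortest, and go to Step 2.
\end{enumerate}

\noindent{\bf Complexity Analysis of the Basic Procedure}

A returned $y$ is a $\theta$-cut, because $y^Tx=z^Tx\le\theta$ on $\F(w)$. In Step 3, let $z'=P_Ay'$. Since $y'$ is nonnegative on the unit ball around $e$, we have $\|z'\|\le\|y'\|\le1$. Also $z^Tz'\le0$. So the segment $[z,z']$ contains a point of squared norm at most $\|z\|^2\|z'\|^2/(\|z\|^2+\|z'\|^2)$. Thus $1/\|z\|^2$ grows by at least $1$ in each iteration, and there are $O(d\sigma^2/\theta^2)$ iterations.

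\section{Main Algorithm}

Fix an initial truncation $w_0$. We call $x\in\F(w_0)$ an \emph{$\varepsilon$-interior solution} if $x\succeq\varepsilon z$ for all $z\in\C(w_0)$. For the second-order cone, this is the notion of \cite{KT} up to a factor of two in $\varepsilon$.

We say that $\K$ has \emph{degree $p$} if a nonzero form $Q$ of degree $p$ vanishes on its boundary. The form may change sign inside $\K$. For such cones we measure a truncated cone by
\[
M(w)=\max\{|Q(x)|\mid x\in\C(w)\}>0
\]
instead of its volume. The maximizer then takes over the role of the centroid.

\begin{lemma}\label{markov}
Let $\K$ have degree $p$, and let $r=2p^2$.
\begin{enumerate}
\item Every maximizer $e$ in the definition of $M(w)$ is a center, and $re\succeq x$ for all $x\in\C(w)$.
\item If $y\in\K^*$ and $\max_{x\in\C(w)}y^Tx=1$, then $M(w+y)\le2^{-p/r}M(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By homogeneity $e\in\Omega(w)$, and $e\in\inte\K$ because $Q(e)\ne0$. It suffices to treat $x\in\Omega(w)\setminus\{e\}$. Extend the segment from $x$ through $e$ to a boundary point $a$ of $\Omega(w)$, so that $e=(1-s_0)a+s_0x$ with $0<s_0<1$. The polynomial $q(s)=Q((1-s)a+sx)$ has degree at most $p$, and $|q|\le M(w)$ on $[0,1]$. Markov's inequality gives $|q'|\le2p^2M(w)$ on $[0,1]$. Since $q(0)=0$ and $|q(s_0)|=M(w)$, we get $s_0\ge1/r$. Hence $e\succeq s_0x\succeq x/r$.

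2. Choose $z\in\C(w)$ with $y^Tz=1$ and a partition $0=t_0<\cdots<t_k=1$. Let $u_i=w+t_iy$, and let $x_i$ be a maximizer for $M(u_i)$. Since $z/(1+t_i)\in\C(u_i)$, part 1 gives $y^Tx_i\ge1/(r(1+t_i))$. Therefore
\[
0<u_{i-1}^Tx_i=1-(t_i-t_{i-1})\,y^Tx_i\le\exp\left(-\frac{t_i-t_{i-1}}{r(1+t_i)}\right).
\]
The point $x_i/(u_{i-1}^Tx_i)$ lies in $\C(u_{i-1})$, so $M(u_i)\le(u_{i-1}^Tx_i)^pM(u_{i-1})$. We multiply these inequalities and refine the partition. The claim follows from $\int_0^1(1+t)^{-1}dt=\log2$.
\end{proof}

The algorithm has two versions. Version A applies to every cone and uses a number $r\ge r(\K)$; by (\ref{berwald}), $r=d$ is always allowed. Version B applies to cones of degree $p$ and uses $r=2p^2$.

\medskip\noindent{\bf The Main Algorithm}

\noindent{\bf Input} $A$, $\K$, $w_0$, $r$ and $0<\varepsilon<1$.

\noindent{\bf Output} A solution to (P), or the statement that there is no $\varepsilon$-interior solution.

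\begin{enumerate}
\item Set $w:=w_0$ and $j:=0$.
\item Call the basic procedure. If it returns a solution, stop. The parameters are:
\begin{itemize}
\item[A:] $e=c(w)$, $\sigma=d$ and $\theta=1/2$;
\item[B:] $e$ as in Lemma \ref{markov}, $\sigma=r$ and $\theta=1/(2r)$.
\end{itemize}
\item Update the truncation with the returned cut $y$:
\begin{itemize}
\item[A:] replace $w$ by $w^+$ of (\ref{update});
\item[B:] scale $y$ so that its maximum on $\C(w)$ is $1$, and replace $w$ by $(w+y)/(1+\theta)$.
\end{itemize}
\item Set $j:=j+1$. If $j>6r\log\varepsilon^{-1}$, report that there is no $\varepsilon$-interior solution. Otherwise go to Step 2.
\end{enumerate}

\noindent{\bf Overall Complexity Analysis}

\begin{theorem}\label{count}
Both versions are correct. In particular, $6r(\K)\log\varepsilon^{-1}+1$ calls of the basic procedure suffice for every cone. For a cone of degree $p$, $12p^2\log\varepsilon^{-1}+1$ calls suffice, whatever its dimension.
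\end{theorem}

\begin{proof}
Let $w_j$ be the truncation after $j$ cuts. Each update satisfies $\F(w_j)\subseteq\C(w_{j+1})$. In Version A this is part of Proposition \ref{rank}. In Version B it holds because $y^Tx\le\theta y^Te\le\theta$ on $\F(w_j)$.

Put $\Psi=v^{1/d}$ in Version A and $\Psi=M^{1/p}$ in Version B. Both are homogeneous of degree $-1$. By Proposition \ref{rank} and Lemma \ref{markov}, one update multiplies $\Psi$ by at most
\[
g_r(1/2)^{1/r}\qquad\hbox{and}\qquad\left(1+\frac1{2r}\right)2^{-1/r},
\]
respectively. Both numbers are at most $\exp((1/2-\log2)/r)\le\exp(-1/(6r))$.

If $x$ is an $\varepsilon$-interior solution, then $x\in\C(w_j)$ for all $j$. For $z\in\C(w_0)$ we get $w_j^T(\varepsilon z)\le w_j^Tx\le1$. Thus $\varepsilon\,\C(w_0)\subseteq\C(w_j)$, and so $\Psi(w_j)\ge\varepsilon\Psi(w_0)$. This forces $j\le6r\log\varepsilon^{-1}$.
\end{proof}

The theorem does not count the work of finding the centers and the coordinates of Section 4. In Version B these only serve to bound the length of the basic procedure. The count of cuts holds for cuts obtained in any way, provided that
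\begin{equation}\label{height}
\max_{x\in\F(w)}y^Tx\le\alpha\max_{x\in\C(w)}y^Tx
\end{equation}
with $\alpha=1/(4p^2)$. The update itself does not use $Q$.

\section{Remarks}

\subsection{Depth of the Cuts}

The value of $\alpha$ in (\ref{height}) cannot be relaxed by much. With a slightly larger value, cuts may be available forever on a feasible problem, however the truncations are chosen.

\begin{proposition}\label{depth}
For every even $p\ge20$, there are a cone of degree $p$ and a feasible problem (P) with the following property. For every $w\in\inte\K^*$, some nonzero $y\in\K^*$ satisfies (\ref{height}) with $\alpha=O(p^{-2}\log^2p)$.
\end{proposition}

\begin{proof}
Write $p=2k+2$, and let $\tau=(4k^{-1}\log k)^2\le1$. Let $T_k$ be the Chebyshev polynomial. Define $q$ by $q(0)=q'(0)=0$ and $q''(s)=T_k(1-2s)^2$. Then $q$ is convex and nonnegative, has degree $p$, and satisfies $q(1)\le1/2$. For $s\ge\tau/4$ we have
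\[
T_k(1+2s)\ge\tfrac12(1+\sqrt\tau)^k\ge\tfrac12\exp(k\sqrt\tau/2)=k^2/2 .
\]
Hence
\[
q(-\tau)=\int_0^\tau(\tau-s)\,T_k(1+2s)^2\,ds\ge\frac{\tau^2k^4}{16}>\frac12 .
\]

Take $d\ge\max(3,1/\tau)$, and let ${\bf1}$ be the vector of ones. Let $\K$ be the cone over the convex body
\[
\Bigl\{x\in\RR^d\ \Big|\ {\bf1}^Tx=1,\ \sum_iq(x_i)\le1/2\Bigr\}.
\]
Homogenizing the inequality shows that $\K$ has degree $p$. The body contains the unit vectors $a_1,\ldots,a_d$, and $x_i\ge-\tau$ holds on it. So $y_i=a_i+\tau{\bf1}$ lies in $\K^*$. Let ${\rm Ker}\,A$ be the line through ${\bf1}\in\inte\K$.

Given $w$, choose $i$ with $w^Ta_i\le w^T{\bf1}/d$. The maximum of $y_i$ on $\C(w)$ is at least $d/w^T{\bf1}$. Its maximum on $\F(w)$ is $(1+d\tau)/w^T{\bf1}$. The ratio is at most $2\tau$.
\end{proof}

\subsection{Self-Concordant Barriers}

Consider the cone $\{(x_0;x_1)\in\RR\times\RR^n\mid\|x_1\|_4\le x_0\}$. A self-concordant barrier with parameter $\nu$, restricted to the base $x_0=1$, yields an ellipsoid that approximates the base within the factor $1+3\nu$ \cite{NN}. The base is at Banach--Mazur distance $n^{1/4}$ from a ball, so $1+3\nu\ge n^{1/4}$. A coordinate has variance of order $n^{-1/2}$ on this base, so $r(\K)$ is at least of order $\sqrt n$. The cone has degree four, however, and Version B needs $O(\log\varepsilon^{-1})$ cuts for every $n$. The same bound holds for the cone of any norm whose fourth power is a polynomial, such as the Schatten $4$-norm.

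\subsection{Direct Products}

For $\K=\K_1\times\cdots\times\K_N$, each block can keep its own truncation and center, as in \cite{KT}. We run the basic procedure on the product of the truncated cones until $y^Tx\le(\theta/N)\,y^Te$ holds on the feasible set. A block $i$ with $y_i^Te_i\ge y^Te/N$ then receives a $\theta$-cut. Taking for $\theta$ the smallest value required by a block, the bounds of Theorem \ref{count} add up. In particular, $N$ blocks of degree $p$ need $O(Np^2\log\varepsilon^{-1})$ cuts.

\section{Conclusion}

The orthant and the second-order cone, the first two cones to which Chubanov's cut was applied, are the unique worst and the unique best cone for the volume of a truncated cone. The independence of the dimension observed in \cite{KT} extends to all cones of bounded degree, once the volume is replaced by the maximum of a defining form.

Two questions remain open. We do not know whether the factor $p^2$ in the number of cuts can be lowered to $p$. Also, part 1 of Lemma \ref{markov} shows that all bases of a cone of bounded degree have bounded asymmetry. We do not know whether this property alone implies a bound independent of the dimension.

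\end{document}
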